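# Simple Proofs for the Parallel Complexity of First Fit Decreasing

Claude

*Autonomous unpublished manuscript*

Anderson, Mayr, and Warmuth proved that the first-fit-decreasing (FFD) bin packing heuristic is strongly $\mathcal P$-complete, but has an optimal parallel implementation for sorted lists whose item sizes are at least a fixed $\varepsilon>0$. We give simpler proofs of both results. The main step is a direct argument that, for such lists, the bins with at least $\varepsilon$ free space form $O(\varepsilon^{-1}\log\varepsilon^{-1})$ runs of non-decreasing free space. It leads to running time $O(\varepsilon^{-2}\log^2(\varepsilon^{-1})\log n)$ on $n/\log n$ EREW processors, for $\varepsilon\le\frac12$.

## 1. INTRODUCTION

This paper concerns the parallel complexity of a classical bin packing heuristic. An instance $I$ is a list of $n$ items with sizes in $(0,1)$, and $\mathrm{OPT}(I)$ is the least number of unit bins that can hold them. We call a list *sorted* if its sizes are non-increasing. *First fit* takes the items in list order and puts each into the earliest bin with room for it, and FFD is first fit on a sorted list. The number of bins it uses satisfies $\mathrm{FFD}(I)\le\frac{11}{9}\mathrm{OPT}(I)+3$ (Baker, 1985).

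Anderson, Mayr, and Warmuth (1989), cited below as AMW, proved two main theorems about FFD. It is $\mathcal P$-complete, even with sizes written in unary. Yet for a sorted list of items of size at least $\varepsilon$, its packing can be computed in time $c_\varepsilon\log n$ on $n/\log n$ processors, with $c_\varepsilon$ polynomial in $1/\varepsilon$. From the second theorem they derived a parallel algorithm with the asymptotic ratio $\frac{11}{9}$. We prove all of these results at full strength. The original proofs are the only earlier ones we know for the two theorems.

The difficult part of the algorithmic theorem is to show that the bins split into few *runs* of non-decreasing free space. AMW distinguish runs of different types, pre-runs, projections, and stacked runs. They assign weights to stacked runs, estimate the effect of each packing routine on the total weight, and solve a recurrence, obtaining $O(\varepsilon^{-3})$ runs per phase. We replace this analysis by one observation about the packing itself: *where a run ends, there is an item whose size never occurs again, even approximately, beyond the first bin of the next run*. This gives $O(\varepsilon^{-1}\log\varepsilon^{-1})$ runs (Lemma 4.1). The algorithm then needs only one kind of run and carries no run structure from phase to phase. Its packing operations remain those of AMW: group the sizes by powers of two, deal out blocks of consecutive items, and fill in by matching parentheses.

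For $\mathcal P$-completeness, AMW first restrict the fan-out and then use four gate gadgets. We use a single gadget with arbitrary fan-out, in which AND and OR differ only in the order of two bins. We keep their encoding of truth values by two item sizes and their method of simulating bins of unequal capacity. For the $\frac{11}{9}$ bound, we replace their chunking and repeated redistribution of small items by prefix sums and one merge.

Our model is the EREW (exclusive read, exclusive write) PRAM with unit-cost arithmetic. A *round* is a computation taking time $O(\log n)$ on $n/\log n$ processors, with a constant independent of $\varepsilon$. Each of the following standard tasks takes one round:

- a prefix computation on $O(n)$ elements, and hence broadcasting, copying values across segments, and extracting sublists (Ladner and Fischer, 1980);
- merging two sorted lists of length $O(n)$ (Hagerup and Rüb, 1989);
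- sorting $O(n/\log n)$ keys (Cole, 1988).

The free space in a bin is its *gap*. Like AMW, we often view first fit one bin at a time: each bin in turn *scans* the list of remaining items and takes every item that fits its current gap. This gives the same packing, since in either view a bin is offered, in list order, exactly the items rejected by all earlier bins.

## 2. $\mathcal P$-COMPLETENESS OF FFD

**THEOREM 1.** *It is $\mathcal P$-complete under log space reductions to decide, for a sorted list, whether FFD puts a specified item into a specified bin. This holds even if the sizes are fractions with numerators and denominators written in unary.*

*Proof.* The problem is clearly in $\mathcal P$. We reduce from the monotone circuit value problem, which is $\mathcal P$-complete (Goldschlager, 1977). The circuit has AND and OR gates $1,\dots,m$. Each has two inputs, which are constants or wires from earlier gates. Let $q_v$ be the number of wires leaving gate $v$. By appending a gate we may assume that the output is gate $m$ and is an AND. We first use integer sizes and bins of unequal capacity.

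Put $D=2m$, $a_v=4(m-v+1)D$, and $b_v=a_v-2D$. Gate $v$ contributes two *high* items, two *low* items, and a *staircase*:
$$a_v+D,\ a_v+D;\qquad a_v,\ a_v;\qquad b_v+q_v,\ \dots,\ b_v+1,\ b_v .$$
Since $q_v<D$, listing these in gate order gives a sorted list. All sizes exceed $D$.

The bins are as follows. First, each constant input of a gate $w$ has a bin, of capacity $a_w+D$ if it is true and $a_w+D-1$ if it is false. Then each gate $v$ in turn contributes

1. a *reader* of capacity $a_v+b_v+D$ and a *drain* of capacity $a_v+D$, with the reader first for AND and the drain first for OR;
2. for $j=q_v,\dots,1$, a *wire bin* of capacity $(b_v+j)+(a_w+D-1)$, where the $j$th wire leaving $v$ enters $w$.

Say that a bin *delivers true* to $w$ if it takes a high item of $w$, and *delivers false* if it takes a low one. As long as at most one item of $w$ has been removed, a bin with gap $a_w+D$ delivers true, and a bin with gap $a_w+D-1$ delivers false. Its gap is then below $D$, so it takes nothing more. In particular, the constants are delivered correctly.

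We show by induction that the bins of gate $v$ take all remaining items of $v$, deliver the value of $v$ along each outgoing wire, and take nothing else. When their turn comes, the items of earlier gates are gone and both inputs of $v$ have been delivered. So the list begins
$$\text{high, high}\qquad\text{or}\qquad\text{high, low}\qquad\text{or}\qquad\text{low, low}$$
according as $0$, $1$, or $2$ inputs are true. The reader and the drain each have room for exactly one of these two items, and the drain then has gap at most $D$. By the order of the two bins, the reader gets a low item exactly when $v$ is true.

- If $v$ is true, the reader is left with gap $b_v+D$. It takes the top of the staircase and nothing more. Wire bin $j$ then takes $b_v+j-1$, has gap $a_w+D$, and delivers true.
- If $v$ is false, the reader is left with gap $b_v$, which it fills with the bottom of the staircase. Wire bin $j$ then takes $b_v+j$, has gap $a_w+D-1$, and delivers false.

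This completes the induction. The first low item of gate $m$ goes to that gate's reader if both inputs are true, and otherwise to a bin delivering false. Its position therefore gives the circuit's value.

It remains to equalize the capacities $c_1,\dots,c_t$, which we do as in AMW. Let $M=1+\max_i c_i$, and use bins of capacity $C=2(t+1)M$. Prefix the list with the items $C-iM-c_i$ for $i=1,\dots,t$, followed by $tM,(t-1)M,\dots,M$. The list is still sorted. Its first $t$ items exceed $C/2$, so they enter separate bins and leave gap $iM+c_i<(i+1)M$ in bin $i$. The item $iM$ then enters bin $i$ and leaves gap $c_i$, as required.

Finally, divide all sizes by $C$. Since $C=O(m^3)$, the instance can be written in unary using logarithmic work space. ∎

## 3. THE FFD PERFORMANCE BOUND IN PARALLEL

The next theorem is proved in Sections 4 and 5. Lower bounds on the sizes greater than $\frac12$ are covered by taking $\varepsilon=\frac12$.

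**THEOREM 2.** *Let $0<\varepsilon\le\frac12$. The FFD packing of a sorted list of $n$ items, each of size at least $\varepsilon$, can be computed in time $O(\varepsilon^{-2}\log^2(\varepsilon^{-1})\log n)$ on an EREW PRAM with $n/\log n$ processors.*

We first deduce the approximation algorithm for arbitrary sizes.

**COROLLARY 3.1.** *For a sorted list $I$, a packing into at most*
$$\max\{\mathrm{FFD}(I),\ \tfrac65\mathrm{OPT}(I)+1\}\le\tfrac{11}{9}\mathrm{OPT}(I)+3$$
*bins can be computed in time $O(\log n)$ on $n/\log n$ EREW processors.*

*Proof.* Let $\varepsilon=\frac1{12}$, and call an item *small* if its size is below $\varepsilon$. Start with $n$ empty bins and pack the other items by Theorem 2. Give each bin with gap $g$ a half-open interval of length $\max\{0,g-\varepsilon\}$, and lay these intervals end to end from $0$, in bin order. Lay the small items end to end from $0$ as well. The intervals cover them, since there is an empty bin for each small item.

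Put each small item into the bin whose interval contains its left endpoint. This takes prefix computations and one merge. A bin with a nonempty interval receives at most $(g-\varepsilon)+\varepsilon=g$, so the packing is feasible.

Let $\ell$ be the last nonempty bin. If it holds an item that is not small, then $\ell\le\mathrm{FFD}(I)$. Otherwise the interval of each earlier bin is covered by the items assigned to it, except for an initial piece shorter than $\varepsilon$. Each earlier bin thus ends with gap at most $2\varepsilon=\frac16$, and $\frac56(\ell-1)\le\mathrm{OPT}(I)$. The last inequality in the statement follows from Baker's bound. ∎

For unsorted input, both time bounds hold with $n$ processors, by first applying Cole's sort.

## 4. COMPUTING FFD FOR ITEMS OF SIZE AT LEAST $\varepsilon$

In this section all items have size at least $\varepsilon$. A bin is *live* if its gap is at least $\varepsilon$; no other bin can take an item. List the live bins in order, and cut this list wherever the gap strictly decreases. The pieces are the *runs*.

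```
algorithm FFD(L, ε)
  start with n empty bins;
  for i := 0 to ⌊log₂(1/ε)⌋ do
    U := the sublist of L with sizes in (2^(-i-1), 2^(-i)];
    find the runs of the current packing;
    for each of these runs R, from left to right, do pack_run(R, U)
```

We call an iteration of the outer loop a *phase*. The procedure *pack_run*, given below, packs $U$ into $R$ by first fit and leaves in $U$ the items that do not fit. We first count the runs.

**LEMMA 4.1.** *An FFD packing of items of size at least $\varepsilon$ has at most $3+2\log_{1+\varepsilon}(1/\varepsilon)=O(\varepsilon^{-1}\log\varepsilon^{-1})$ runs.*

*Proof.* Let $A$ be the last bin of a run and $B$ the first bin of the next. We claim that $A$ contains an item, of size $x$ say, such that

$$\text{no bin after $B$ contains an item with size in }[(1-\varepsilon)x,\ (1+\varepsilon)x].\tag{1}$$

Let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the sizes in $A$ and $B$, padded with zeros. Let $X_i$ and $Y_i$ be their partial sums. Both bins are live, so these sums are at most $1-\varepsilon$.

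Since $B$ is fuller than $A$, there is a least $k$ with $y_k>x_k$. The item $y_k$ was rejected by $A$ when $A$ held at most $X_{k-1}$. Hence $X_{k-1}+y_k>1$, while $Y_{k-1}+y_k\le1-\varepsilon$. It follows that
$$Y_{k-1}<X_{k-1}-\varepsilon\le(1-\varepsilon)X_{k-1},$$
so $y_j<(1-\varepsilon)x_j$ for some $j<k$. Take $x=x_j$.

Suppose a bin after $B$ contains an item of size $z\ge(1-\varepsilon)x$. Then $z>y_j$, so $B$ rejected this item when it held at most $Y_{j-1}$. By the minimality of $k$ we have $Y_{j-1}\le X_{j-1}$. Therefore
$$z>1-X_{j-1}\ge x+\varepsilon\ge(1+\varepsilon)x,$$
which proves (1).

Now suppose there are $d\ge1$ cuts, and choose such an item at the first, third, fifth, and so on. The bin $A$ of each chosen cut comes after the bin $B$ of every earlier chosen cut. By (1), any two chosen sizes differ by a factor greater than $1+\varepsilon$. They all lie in $[\varepsilon,1]$, so $(1+\varepsilon)^{\lceil d/2\rceil-1}\le1/\varepsilon$. The number of runs is $d+1$. ∎

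To pack a run, we treat together the bins that take exactly $k$ items from the front of the list, for $k=0,1,2,\dots$. Each of these bins may take one more item from further down. That is the job of *fill_in*, which computes first fit for a sorted list and non-decreasing gaps when no two items fit together into any gap. Section 5 implements it in $O(1)$ rounds.

```
procedure pack_run(R, U)
  for k := 0 to ⌊1/ε⌋ do
    let g[1] ≤ g[2] ≤ ... be the gaps of the bins still in R;
    let u[1] ≥ u[2] ≥ ... be the sizes still in U, padded with zeros;
    for all bins j in parallel do
      h[j] := g[j] − (u[(j−1)k+1] + ... + u[jk]);
    r := the number of bins j with h[j] < u[jk+1];
    move items (j−1)k+1, ..., jk from U to bin j, for all j ≤ r;
    apply fill_in to bins 1, ..., r and the rest of U;
    remove these r bins from R, and return if R is empty;
  move all remaining items of U to the first bin of R
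```

**LEMMA 4.2.** *Let $R$ be a run, and let $U$ be a sorted list whose sizes are at least $\varepsilon$ and lie in an interval $(s,2s]$. Then pack_run computes the first fit packing of $U$ into $R$ in $O(1/\varepsilon)$ rounds.*

*Proof.* We show that at the start of iteration $k$ the removed bins have been packed correctly, and
$$u_1+\dots+u_k\le g_1.\tag{2}$$
This is trivial for $k=0$. Given (2), we have $0\le h_1\le h_2\le\cdots$, because the gaps do not decrease and the sizes do not increase. Since $u_{jk+1}$ does not increase with $j$, the bins counted by $r$ are exactly $1,\dots,r$. If $r\ge1$, then
$$0\le h_1\le\dots\le h_r<u_{rk+1}\le2s.$$
In particular, $u_1,\dots,u_{rk+1}$ are actual items and not padding.

Let bins $1,\dots,r$ scan the list in turn. By induction on $j$, bin $j$ finds its block of $k$ items at the front and takes it, since $h_j\ge0$. It rejects all further items up to $u_{rk+1}$, since $h_j<u_{rk+1}$, and scans the rest with gap $h_j$. No two items fit into this gap, since $h_j<2s$. Thus *fill_in* applies and completes these bins correctly.

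If a bin $r+1$ exists, then $h_{r+1}\ge u_{(r+1)k+1}$, that is,
$$u_{rk+1}+\dots+u_{(r+1)k+1}\le g_{r+1}.$$
The remaining items form a sublist of $u_{rk+1},u_{rk+2},\dots$, so (2) holds for iteration $k+1$.

If the loop finishes, (2) holds with $k>1/\varepsilon$. This forces $u_k=0$, so all remaining items fit into the first remaining bin. The last line is therefore correct.

Apart from *fill_in*, each iteration uses a constant number of prefix computations, broadcasts, and elementwise operations on arrays of length $O(n)$. The padding is not stored. ∎

*Proof of Theorem 2.* By Lemma 4.2, each phase has the effect of letting all live bins scan $U$ in order. Since $n$ bins always suffice, each phase ends with the FFD packing of a prefix of $L$, and the last ends with that of $L$. Lemma 4.1 therefore applies at the start of every phase, and the runs are found by prefix computations. There are $O(\log\varepsilon^{-1})$ phases, each with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ runs, and each run takes $O(\varepsilon^{-1})$ rounds. ∎

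## 5. FILLING IN BY MATCHING PARENTHESES

The reduction of *fill_in* to matching parentheses is due to AMW. Optimal matching algorithms were given by Bar-On and Vishkin (1985) with concurrent reads, and by AMW and Diks and Rytter (1991) without them. For completeness we include a short proof. It uses the known method of sorting by nesting level (see also Chen and Das, 1992), for which we claim no novelty.

**LEMMA 5.1.** *Given at most $n$ bins with non-decreasing gaps and a sorted list of at most $n$ items, no two of which fit together into any gap, the first fit packing can be computed in $O(1)$ rounds.*

*Proof.* Merge the reversed list of bins with the list of items, by non-increasing gap or size, putting bins before items in case of a tie. When an item's turn comes, it fits exactly the unused bins to its left, and first fit chooses the nearest of them. So if bins are read as opening parentheses and items as closing ones, each item goes to its mate. Unmatched items stay unpacked.

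Use prefix sums to compute the *height* of each prefix of the string, that is, $n$ plus the number of opening symbols minus the number of closing symbols. The *level* of a symbol is the larger of the heights just before and just after it. An opening parenthesis is closed when the height first returns to its previous value. Its mate is therefore the next symbol of the same level, if there is one. It suffices to bring the symbols of each level together, preserving their order.

Let $\lambda=\lceil\log_2 n\rceil$, and write each level as $q\lambda+\rho$ with $0\le\rho<\lambda$. We sort stably by $q$ and then stably by $\rho$. The result is ordered by $(\rho,q,\text{position})$, which gives the required grouping.

*Sorting by $q$.* Cut the string into blocks of $\lambda$ symbols, with one processor per block. Adjacent levels differ by at most one, so $q$ takes at most two values in a block. Split each block accordingly into at most two subsequences. Sort these $O(n/\log n)$ pieces by $q$ and block number, using Cole's algorithm. Prefix sums of their lengths give their new positions, and one processor copies each piece.

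*Sorting by $\rho$.* This is a counting sort. Cut the new string into blocks of $\lambda$ symbols, and let each block's processor count the occurrences of each $\rho$. There are $O(n)$ counts in all. Their prefix sums, taken in order of $\rho$ and then block number, tell each processor where to write its symbols.

Both sorts take $O(1)$ rounds and use only exclusive reads and writes. ∎

## REFERENCES

ANDERSON, R. J., MAYR, E. W., AND WARMUTH, M. K. (1989), Parallel approximation algorithms for bin packing, *Inform. and Comput.* **82**, 262–277.

BAKER, B. S. (1985), A new proof for the first-fit decreasing bin-packing algorithm, *J. Algorithms* **6**, 49–70.

BAR-ON, I., AND VISHKIN, U. (1985), Optimal parallel generation of a computation tree form, *ACM Trans. Program. Lang. Syst.* **7**, 348–357.

CHEN, C. C.-Y., AND DAS, S. K. (1992), Breadth-first traversal of trees and integer sorting in parallel, *Inform. Process. Lett.* **41**, 39–49.

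COLE, R. (1988), Parallel merge sort, *SIAM J. Comput.* **17**, 770–785.

DIKS, K., AND RYTTER, W. (1991), On optimal parallel computations for sequences of brackets, *Theoret. Comput. Sci.* **87**, 251–262.

GOLDSCHLAGER, L. M. (1977), The monotone and planar circuit value problems are log space complete for P, *SIGACT News* **9**, No. 2, 25–29.

HAGERUP, T., AND RÜB, C. (1989), Optimal merging and sorting on the EREW PRAM, *Inform. Process. Lett.* **33**, 181–185.

LADNER, R. E., AND FISCHER, M. J. (1980), Parallel prefix computation, *J. Assoc. Comput. Mach.* **27**, 831–838.
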